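# Adaptive estimation from the exponential Radon transform when the attenuation is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a function $f$ from noisy exponential Radon transform (ERT) data when neither the smoothness of $f$ nor the attenuation $\mu$ is known. We prove a global two-sided Lipschitz estimate, which shows that the information about $\mu$ is measured by the $H^{-3/2}$ norm of the angular derivative of $f$. We deduce that the non-radial part of every Sobolev function can be estimated at the adaptive rate that holds for known attenuation, even when $\mu$ cannot be estimated. We then find the minimax rates for $\mu$ and for the point values of $f$, jointly in the sample size and the asymmetry of $f$. Finally, we build adaptive estimators and show that adaptation breaks down at an iterated logarithmic threshold.

## 1. Introduction

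In Single Photon Emission Computed Tomography (SPECT), the distribution of a radioactive tracer is reconstructed from the photons that leave the body. Some photons are absorbed on the way. When absorption is uniform, the standard model is the exponential Radon transform
$$T_\mu f(\theta,s)=\int_{x\cdot\theta=s}e^{\mu x\cdot\theta^\perp}f(x)\,dx .$$
For known $\mu$, it was inverted by Tretiak and Metz [20], and its range was described by Kuchment and L'vin [11].

The statistical theory for known $\mu$ is due to Abhishek [1] and to Abhishek and Arya [2], who extended Cavalier's work [6] on the Radon transform. For Sobolev smoothness $\beta>1$, the pointwise minimax rate is $n^{-(\beta-1)/(2\beta+1)}$, and adaptation to $\beta$ replaces $n$ by $n/\log n$. Both the filter and the backprojection of their estimator depend on $\mu$. We ask whether an estimator can also adapt to $\mu$, and at what cost.

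Without noise this is the identification problem of Hertle [9] and Solmon [17]: the function $T_\mu f$ determines $\mu$ exactly when $f$ is not radial. Range conditions have been used for attenuation correction in practice [14]. For variable attenuation, Stefanov [19] proved local Hölder stability near generic pairs under a non-trapping condition. The angular derivative of $f$, with a loss of $3/2$ derivatives, appears in his Example 4.1, which concerns a transform with a linear weight. Magra and van der Vaart [13] proved a Bernstein–von Mises theorem for a scalar parameter in a linear inverse problem, and applied it to the attenuation constant of an X-ray transform. They work at a fixed source with positive efficient information. To our knowledge, there is no stability estimate or risk bound that stays sharp as $f$ approaches the radial functions.

We obtain such results in terms of the asymmetry $A(f)=\|(x_1\partial_2-x_2\partial_1)f\|_{H^{-3/2}}$. Theorem 1 shows that
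$$\operatorname{dist}_{L^2}(T_\mu f,\operatorname{Ran}T_\nu)\asymp|\mu-\nu|\,A(f),$$
and that the non-radial part of $f$ is Lipschitz stable with no lower bound on $A(f)$. Theorem 2 estimates this part at the rate of [2], uniformly over the whole Sobolev ball. Thus a contrast $f(x)-f(y)$ with $|x|=|y|$ can always be estimated at that rate without knowing $\mu$.

For the value $f(x)$ itself, unknown attenuation has a cost. Over functions of smoothness $\beta$ with $A(f)\ge\rho$, the minimax rate for $\mu$ is
$$r_n(\beta,\rho)=\min\Big\{1,\ \frac1{\sqrt n\,\rho}+\frac1{n\,\rho^{(4\beta+4)/(2\beta+1)}}\Big\},$$
and the minimax rate for $f(x)$ is $n^{-(\beta-1)/(2\beta+1)}+r_n(\beta,\rho)$. The Fisher information accounts only for the term $1/(\sqrt n\rho)$. Ignorance of $\beta$ and $\rho$ does not change the order of $r_n$ as long as $r_n\le c(\log\log n)^{-1/2}$. If $c$ is replaced by a large constant, uniformly consistent adaptive estimation becomes impossible.

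As in [2, 9, 17], we take the ERT itself as the regression function. Raw SPECT data carry a further factor that depends on $\mu$ and on the outline of the body, and we do not treat that model.

Section 2 gives the model and the definitions. In Section 3 we prove the stability estimate, construct the estimators (Theorems 2–4), and prove matching lower bounds (Theorem 5). The auxiliary lemmas are proved in the appendix.

## 2. Problem set-up and definitions

Let $B$ be the closed unit disc, and let $L^2(B)$ be the space of real square integrable functions supported in $B$. Put $\theta=(\cos\varphi,\sin\varphi)$, $\theta^\perp=(-\sin\varphi,\cos\varphi)$ and $Z=S^1\times[-1,1]$. The norm of $L^2(Z,d\varphi\,ds)$ is written $\|\cdot\|$. On the plane we use
$$\tilde f(\xi)=\int f(x)e^{-ix\cdot\xi}dx,\qquad \|f\|_t^2=\int\langle\xi\rangle^{2t}|\tilde f(\xi)|^2d\xi,\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$

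**Definition 1.** The ERT of $f\in L^2(B)$ is the function $T_\mu f(\varphi,s)=\int f(s\theta+t\theta^\perp)e^{\mu t}dt$ on $Z$.

**Definition 2.** The *radial part* $f^{\rm r}$ is the average of $f$ over rotations about the origin. The *non-radial part* is $f^\circ=f-f^{\rm r}$. With $\Omega=x_1\partial_2-x_2\partial_1$, the *asymmetry* of $f$ is $A(f)=\|\Omega f\|_{-3/2}$.

Expand $\tilde f(\lambda\theta)=\sum_{l\in\mathbb Z}f_l(\lambda)e^{il\varphi}$. Then $(\Omega f)_l=ilf_l$, and $|f_{-l}|=|f_l|$ because $f$ is real. Passing to $f^\circ$ deletes the term $l=0$. Hence $\|f^\circ\|_t\le\|f\|_t$ and $\|f^\circ\|_{-3/2}\le A(f)=A(f^\circ)$.

We observe
$$Y_i=T_\mu f(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
together with the $X_i=(\varphi_i,s_i)$. The $X_i$ are uniform on $Z$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. The unknown $\mu$ lies in a compact interval $I\subset[-M,M]$ with non-empty interior, where $M\ge1$. We fix $L>0$, a point $x_0$ with $|x_0|<1$, and $1<\beta_1<\beta_2$.

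**Definition 3.** For $\beta\in[\beta_1,\beta_2]$ and $0<\rho\le1$, let
$$H(\beta)=\{f\in L^2(B):\|f\|_\beta\le L\},\qquad H_\rho(\beta)=\{f\in H(\beta):A(f)\ge\rho\}.$$
The minimax risk of a real quantity $F=F(\mu,f)$ over a class $\mathcal F$ is
$$\mathcal R_n(F,\mathcal F)=\inf_{\hat F}\ \sup_{\mu\in I,\,f\in\mathcal F}E_{\mu,f}(\hat F-F)^2 .$$

We write $r_n=r_n(\beta,\rho)$ and
$$\phi_{n,\beta}=n^{-\frac{\beta-1}{2\beta+1}},\qquad\psi_{n,\beta}=\Big(\frac{\log n}n\Big)^{\frac{\beta-1}{2\beta+1}} .$$

Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$, depend only on $I,M,L,\sigma,x_0,\beta_1,\beta_2$. We assume that $n$ exceeds such a constant. An estimator is *adaptive* if it uses only these fixed quantities, and not $\beta$, $\rho$ or $\mu$.

Since $\beta_1>1$, we have $\|\tilde f\|_{L^1}\le C$ on $H(\beta)$. So $f$ is continuous, $|T_\mu f|\le C$, and $|f|,|f^\circ|\le L_0$ for a constant $L_0$. Our final estimators of point values are always clipped to $[-L_0,L_0]$.

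## 3. Adaptive strategy

We first recall two classical facts about the ERT. For $g\in L^2(Z)$ write
$$\tilde g(\varphi,\omega)=\int g(\varphi,s)e^{-i\omega s}ds=\sum_lg_l(\omega)e^{il\varphi},\qquad\text{so that}\qquad\|g\|^2=\sum_l\int_{\mathbb R}|g_l|^2d\omega .$$
If $g=T_\mu f$, then $\tilde g(\varphi,\omega)=\tilde f(\omega\theta+i\mu\theta^\perp)$. For $\omega>|\mu|$ put
$$\lambda=\sqrt{\omega^2-\mu^2},\qquad a_\mu=\operatorname{artanh}(\mu/\omega).$$
Then $\omega\theta+i\mu\theta^\perp=\lambda\theta(\varphi+ia_\mu)$ and $-\omega\theta+i\mu\theta^\perp=\lambda\theta(\varphi+\pi-ia_\mu)$. Since $\tilde f$ is entire, we get the first fact (see [11, 15]):
$$g_l(\omega)=e^{-la_\mu}f_l(\lambda),\qquad g_l(-\omega)=(-1)^le^{la_\mu}f_l(\lambda). \tag{2}$$

The second fact is the radial non-uniqueness of [17]. Let $q$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$. Then
$$b_\nu(x)=-\frac1\pi\int_{\mathbb R}q'(|x|^2+y^2)\cos(\nu y)\,dy\qquad\text{satisfies}\qquad T_\nu b_\nu(\varphi,s)=q(s^2) \tag{3}$$
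for every $\nu$. Indeed, $T_\nu b_\nu=-\frac1\pi\iint q'(s^2+t^2+y^2)e^{\nu t}\cos(\nu y)\,dy\,dt$, and the harmonic function $e^{\nu t}\cos(\nu y)$ has mean one on every circle about the origin. The function $b_\nu$ is smooth, radial and supported in $B$.

In the next two lemmas and in Theorem 1, the constants depend only on $M$.

**Lemma 1.** *Let $f\in L^2(B)$ and $|\mu|,|\nu|\le M$, and put $d=T_\mu f-T_\nu f$. Then:*

*(a) $\|T_\mu f\|\le C\|f\|_{-1/2}$ and $\|d\|\le C|\mu-\nu|\,\|f\|_{-1/2}$;*

*(b) $\|T_\mu f^\circ-T_\nu f^\circ\|\le C|\mu-\nu|A(f)$;*

*(c) $\iint|\omega|\,|\tilde d(\varphi,\omega)|\,d\omega\,d\varphi\le C|\mu-\nu|\,\|\tilde f\|_{L^1}$.*

**Lemma 2.** *If $t\in\{\frac12,\frac32\}$ and $u\in H^{-t}(\mathbb R^2)$ is supported in $B$, then*
$$\|u\|_{-t}^2\asymp\int_{2M}^\infty\sum_{|l|\le4\lambda}|u_l(\lambda)|^2\lambda^{1-2t}d\lambda .$$

For $2M<K\le\infty$, let
$$\Gamma_K=\{(l,\omega):2M\le\omega\le K,\ |l|\le4\omega\}.$$
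The symbol $\int_{\Gamma_K}$ means summation in $l$ and integration in $\omega$. On $\Gamma_\infty$, for $|\nu|\le M$,
$$\frac1\omega\le\partial_\nu a_\nu\le\frac4{3\omega},\qquad|la_\nu|\le6M,\qquad\frac\omega2\le\lambda\le\omega . \tag{4}$$
For $g=T_\mu f$ define
$$S_K=\int_{\Gamma_K}\frac{l^2}{\omega^2}|g_l(\omega)|^2 .$$
By (2) and (4), $|g_l(\omega)|\asymp|f_l(\lambda)|$ on $\Gamma_\infty$. The substitution $\omega\mapsto\lambda$ has Jacobian comparable to one. The image of $\Gamma_\infty$ lies in $\{\lambda\ge1\}$ and contains the region in Lemma 2. Applying that lemma to $f$ and $\Omega f$, and using Lemma 1(a), we obtain
$$\|T_\mu f\|\asymp\|f\|_{-1/2},\qquad S_\infty\asymp A(f)^2 . \tag{5}$$
The first relation is the usual stability for known attenuation (compare [16]). The same substitution shows that, for $f\in H(\beta)$,
$$S_\infty-S_K\le C\int_{K/2}^\infty\sum_l|f_l(\lambda)|^2d\lambda\le CK^{-2\beta-1}. \tag{6}$$

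Our first theorem compares data produced with two different attenuations.

**Theorem 1.** *For all $f,h\in L^2(B)$ and $|\mu|,|\nu|\le M$,*
$$\|T_\mu f-T_\nu h\|\ \ge\ \|T_\mu f^\circ-T_\nu h^\circ\|\ \asymp\ \|f^\circ-h^\circ\|_{-1/2}+|\mu-\nu|A(f). \tag{7}$$
*Moreover, $\inf_{h\in L^2(B)}\|T_\mu f-T_\nu h\|\asymp|\mu-\nu|A(f)$.*

*Proof.* The ERT commutes with rotations, so $T_\mu f^{\rm r}$ is the $\varphi$-average of $T_\mu f$. Therefore
$$\|T_\mu f-T_\nu h\|^2=\|T_\mu f^{\rm r}-T_\nu h^{\rm r}\|^2+\|d\|^2,\qquad d=T_\mu f^\circ-T_\nu h^\circ . \tag{8}$$
Apply (2) to $(\mu,f^\circ)$ and to $(\nu,h^\circ)$. The terms containing $h$ cancel in the combination
$$(-1)^le^{-la_\nu}d_l(-\omega)-e^{la_\nu}d_l(\omega)=2\sinh\big(l(a_\mu-a_\nu)\big)f_l(\lambda).$$
On $\Gamma_\infty$ the coefficients on the left are bounded, and $|\sinh(l(a_\mu-a_\nu))|\ge|\mu-\nu|\,|l|/\omega$. Squaring, integrating and using (5) gives
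$$\|d\|^2\ge c(\mu-\nu)^2S_\infty\ge c(\mu-\nu)^2A(f)^2 .$$

Now write $d=T_\nu(f^\circ-h^\circ)+(T_\mu-T_\nu)f^\circ$. By (5) and Lemma 1(b),
$$\|f^\circ-h^\circ\|_{-1/2}\le C\|d\|+C|\mu-\nu|A(f)\le C\|d\|.$$
The same decomposition gives the upper bound for $\|d\|$. This proves (7).

For the last assertion, take $h=f^\circ+b_\nu$. The function $T_\mu f^{\rm r}$ is an even function of $s$ alone, and the functions $q(s^2)$ in (3) are dense among the even functions in $L^2(-1,1)$. So the first term on the right of (8) can be made arbitrarily small, and (7) gives the result. ∎

**Remark 1.** Dividing $\operatorname{dist}(T_{\mu+t}f,\operatorname{Ran}T_\mu)$ by $|t|$ and letting $t\to0$ gives $\inf_h\|\partial_\mu T_\mu f-T_\mu h\|\asymp A(f)$. Thus the efficient Fisher information for $\mu$ is comparable to $A(f)^2$, uniformly in $f$.

We turn to the estimators. Let
$$\Pi_\delta u=\frac1{4\pi^2}\int_{|\xi|\le1/\delta}\tilde u(\xi)e^{ix_0\cdot\xi}d\xi,\qquad0<\delta\le1 .$$
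By the Cauchy–Schwarz inequality,
$$|\Pi_\delta u|\le C\delta^{-3/2}\|u\|_{-1/2},\qquad|\Pi_\delta u-u(x_0)|\le C\delta^{\beta-1}\|u\|_\beta . \tag{9}$$
Put $\gamma_n=\sqrt{(\log n)/n}$, $v(\delta)=\gamma_n\delta^{-3/2}$ and $\Delta_n=\{2^{-j}:j\ge0\}\cap[1/n,1]$. For a real $W\in L^2(Z)$ define
$$\hat\ell(W)=\frac{4\pi}n\sum_{i=1}^nY_iW(X_i)\,\mathbf 1\{|W(X_i)|\le\|W\|/\gamma_n\}.$$
Part (b) of the next lemma is a form of Lepski's rule [12], which is also the rule behind [2, 6].

**Lemma 3.** *(a) For $f\in H(\beta)$,*
$$P\big(|\hat\ell(W)-\langle T_\mu f,W\rangle|>C\gamma_n\|W\|\big)\le2n^{-4}.$$

*(b) Let $0\le D\le2M$, and suppose that the numbers $F$ and $F_\delta$ satisfy*
$$|F_\delta-F|\le C_1\big(v(\delta)+\delta^{\beta-1}+D\big)\qquad\text{for all }\delta\in\Delta_n.$$
*Put*
$$\bar\delta=\max\{\delta\in\Delta_n:|F_\delta-F_{\delta'}|\le4C_1v(\delta')\ \text{for all }\delta'\in\Delta_n,\ \delta'\le\delta\}. \tag{10}$$
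*Then $|F_{\bar\delta}-F|\le CC_1(\psi_{n,\beta}+D)$.*

The next theorem makes no assumption on the asymmetry, so it cannot rely on a good estimate of $\mu$. Instead, we use Theorem 1 to produce kernels that are correct for two attenuations at once. The idea of combining linear estimators indexed by pairs of models comes from [5, 10].

**Theorem 2.** *There is an adaptive estimator $F^\circ$ such that, for all $\beta\in[\beta_1,\beta_2]$,*
$$\sup_{\mu\in I}\ \sup_{f\in H(\beta)}E_{\mu,f}\big(F^\circ-f^\circ(x_0)\big)^2\le C\psi_{n,\beta}^2 .$$

*Proof.* Fix $\nu,\nu'\in I$ and $\delta\in\Delta_n$. By (7) and (9), for all $u,h\in L^2(B)$,
$$|\Pi_\delta(u^\circ+h^\circ)|\le C\delta^{-3/2}\|T_\nu u+T_{\nu'}h\| .$$
So $T_\nu u+T_{\nu'}h\mapsto\Pi_\delta(u^\circ+h^\circ)$ is a well-defined bounded functional on $\operatorname{Ran}T_\nu+\operatorname{Ran}T_{\nu'}$. Let $W^\delta_{\nu\nu'}=W^\delta_{\nu'\nu}$ be its Riesz representative in the closure of that space. Then
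$$\langle T_\nu u,W^\delta_{\nu\nu'}\rangle=\langle T_{\nu'}u,W^\delta_{\nu\nu'}\rangle=\Pi_\delta u^\circ,\qquad\|W^\delta_{\nu\nu'}\|\le C\delta^{-3/2}.$$

Let $I_n$ be the uniform grid of $n+1$ points on $I$. Form the symmetric matrix
$$\Lambda_\delta(\nu,\nu')=\hat\ell(W^\delta_{\nu\nu'}),\qquad\nu,\nu'\in I_n.$$
The oscillation of a row is its largest entry minus its smallest. Let $\hat\nu$ index the first row of least oscillation, and set $F_\delta=\Lambda_\delta(\hat\nu,\hat\nu)$.

Let $\mu'\in I_n$ be nearest to $\mu$. By Lemma 1(a), $\|T_\mu f-T_{\mu'}f\|\le C/n$. Hence, by Lemma 3(a) and a union bound, with probability at least $1-C/n$,
$$|\Lambda_\delta(\mu',\nu)-\Pi_\delta f^\circ|\le Cv(\delta)\qquad\text{for all }\nu\in I_n,\ \delta\in\Delta_n .$$
On this event row $\mu'$ has oscillation at most $2Cv(\delta)$, and so does row $\hat\nu$. By symmetry these two rows have an entry in common, and
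$$|F_\delta-\Pi_\delta f^\circ|\le|\Lambda_\delta(\hat\nu,\hat\nu)-\Lambda_\delta(\hat\nu,\mu')|+|\Lambda_\delta(\mu',\hat\nu)-\Pi_\delta f^\circ|\le3Cv(\delta).$$
By (9), Lemma 3(b) applies with $F=f^\circ(x_0)$ and $D=0$. We take $F^\circ$ to be $F_{\bar\delta}$, clipped. The exceptional event contributes at most $C/n\le C\psi_{n,\beta}^2$ to the risk. ∎

To recover the radial part we must estimate $\mu$. By (2), the attenuation multiplies $|f_l(\lambda)|^2$, which is even in $l$, by $e^{-2la_\mu}$. We estimate $\mu$ by the value that removes this imbalance.

For a real weight $m$ on $\Gamma_K$, with $K<\infty$, put
$$Q(m)=\int_{\Gamma_K}m\,|g_l(\omega)|^2,\qquad k(\varphi,s)=\int_{\Gamma_K}m\cos(l\varphi+\omega s),$$
$$\hat Q(m)=\frac4{n(n-1)}\sum_{i\ne j}Y_iY_j\,k(X_i-X_j).$$

**Lemma 4.** *Let $f\in H(\beta)$ and $|m|\le C|l|/\omega$. Then $\hat Q(m)-Q(m)=R_1+R_2$, where*
$$ER_1^2\le CS_K/n,\qquad ER_2^2\le CK^2/n^2 .$$
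*If $K\le\sqrt n$ and $z\ge1$, then also*
$$ER_1^4\le CS_K^2/n^2,\qquad P(|R_2|>zK/n)\le C\big(e^{-cz^2}+e^{-czK}+n^{-3}\big).$$

Variances with these two terms are familiar from quadratic functionals [3] and from regression with many weak instruments [7].

Let $m_\nu=(l/\omega)e^{2la_\nu}$ on $\Gamma_K$, and let $\hat\mu_K$ be the smallest minimizer of $|\hat Q(m_\nu)|$ over $\nu\in I$.

To choose $K$ we split the data into three equal parts. This changes only constants, so we write $n$ for the size of each part. Let $\mathcal K$ be the set of powers of two in $(2M,\sqrt n\,]$, and put
$$p_K(z)=\max(z^2,Kz)/n,\qquad z\ge0.$$
From the first part compute $\hat S_K=\hat Q(l^2/\omega^2)$ for each $K\in\mathcal K$. Let $\hat K$ be the smallest maximizer of $p_K^{-1}(\max(\hat S_K,0))$. From the second part compute $\mu^*=\hat\mu_{\hat K}$.

**Theorem 3.** *Let $\mu\in I$ and $f\in H_\rho(\beta)$.*

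*(a) For a suitable $K=K(\beta,\rho)\asymp\rho^{-2/(2\beta+1)}$, we have $E(\hat\mu_K-\mu)^2\le Cr_n^2$.*

*(b) There is $c_*>0$ such that the adaptive estimator $\mu^*$ satisfies $E(\mu^*-\mu)^2\le Cr_n^2$ whenever*
$$r_n(\beta,\rho)\le c_*(\log\log n)^{-1/2}. \tag{11}$$

*Proof.* (a) By (2) and the symmetry $|f_l|=|f_{-l}|$,
$$Q(m_\nu)=\int_{\Gamma_K}\frac l\omega\sinh\big(2l(a_\nu-a_\mu)\big)|f_l(\lambda)|^2 .$$
The integrand has the sign of $\nu-\mu$. Thus $Q(m_\mu)=0$, and $|Q(m_\nu)|\ge c|\nu-\mu|S_K$ by (4).

Let $\mathcal E(\nu)=\hat Q(m_\nu)-Q(m_\nu)$. Since $|\hat Q(m_{\hat\mu_K})|\le|\hat Q(m_\mu)|=|\mathcal E(\mu)|$, we have
$$c|\hat\mu_K-\mu|S_K\le2\sup_I|\mathcal E|.$$
Also $\sup_I\mathcal E^2\le C\int_I(\mathcal E^2+\mathcal E'^2)\,d\nu$. By (4), Lemma 4 applies to both $m_\nu$ and $\partial_\nu m_\nu$. Therefore, if $S_K>0$,
$$E(\hat\mu_K-\mu)^2\le C\Big(\frac1{nS_K}+\frac{K^2}{n^2S_K^2}\Big)\le\frac C{z_K^2},\qquad z_K:=p_K^{-1}(S_K)=\min\Big(\sqrt{nS_K},\frac{nS_K}K\Big). \tag{12}$$

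Let $K(\beta,\rho)$ be the least power of two above $C_2\rho^{-2/(2\beta+1)}$, where $C_2>2M$ is large. By (5) and (6), $S_K\ge c\rho^2$ for this $K$. Together with (12) and $|\hat\mu_K-\mu|\le2M$, this proves (a).

(b) Under (11) we have $r_n<1$, so $\rho^{-2/(2\beta+1)}\le n^{1/(2\beta+2)}\le n^{1/4}$. Hence $K(\beta,\rho)\in\mathcal K$, and $z_*=\max_{K\in\mathcal K}z_K$ satisfies
$$c/r_n\le z_*\le C\sqrt n .$$
Consider the event
$$G=\{|\hat S_K-S_K|\le p_K(z_*)/8\ \text{ for all }K\in\mathcal K\}.$$
For $0\le\alpha\le1$ we have $\alpha^2p_K(z)\le p_K(\alpha z)\le\alpha p_K(z)$. On $G$, a maximizer $K$ of $z_K$ satisfies $\hat S_K\ge\frac78p_K(z_*)\ge p_K(\frac78z_*)$. By the definition of $\hat K$, it follows that $\hat S_{\hat K}\ge p_{\hat K}(\frac78z_*)$. So
$$S_{\hat K}\ge\Big(\frac{49}{64}-\frac18\Big)p_{\hat K}(z_*)\ge p_{\hat K}(z_*/2),$$
that is, $z_{\hat K}\ge z_*/2$. The two parts of the sample are independent, so (12) gives
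$$E(\mu^*-\mu)^2\le Cz_*^{-2}+4M^2P(G^c).$$

Apply Lemma 4 to $\hat S_K-S_K$. Since $S_K\le p_K(z_*)$ and $np_K(z_*)\ge Kz_*$,
$$P\Big(|R_1|>\frac{p_K(z_*)}{16}\Big)\le\frac{CS_K^2}{n^2p_K(z_*)^4}\le\frac C{K^2z_*^2},$$
$$P\Big(|R_2|>\frac{p_K(z_*)}{16}\Big)\le C\big(e^{-cz_*^2}+e^{-cz_*K}+n^{-3}\big).$$
Summing over $\mathcal K$ gives $P(G^c)\le Cz_*^{-2}+C(\log n)e^{-cz_*^2}$. If $c_*$ is small, (11) implies $\log n\le e^{cz_*^2/2}$. Then $P(G^c)\le Cz_*^{-2}\le Cr_n^2$. ∎

We now insert the estimated attenuation into the kernel of [1, 2], namely
$$W_\nu^\delta(\varphi,s)=\frac{e^{-\nu x_0\cdot\theta^\perp}}{4\pi^2}\int_{|\nu|}^{\sqrt{\nu^2+\delta^{-2}}}\omega\cos\big(\omega(x_0\cdot\theta-s)\big)\,d\omega .$$
From the third part of the sample compute $F_\delta=\hat\ell(W^\delta_{\mu^*})$. Let $f^*(x_0)$ be $F_{\bar\delta}$, clipped, where $\bar\delta$ is given by (10) with a large constant $C_1$.

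**Theorem 4.** *We have $\mathcal R_n(f(x_0),H_\rho(\beta))\le C(\phi_{n,\beta}+r_n)^2$. Under (11), the adaptive estimator $f^*$ satisfies*
$$\sup_{\mu\in I}\ \sup_{f\in H_\rho(\beta)}E_{\mu,f}\big(f^*(x_0)-f(x_0)\big)^2\le C(\psi_{n,\beta}+r_n)^2 .$$

*Proof.* By Plancherel's theorem, $\|W_\nu^\delta\|\le C\delta^{-3/2}$. For $g\in L^2(Z)$,
$$\langle g,W^\delta_\nu\rangle=\frac1{8\pi^2}\int_{|\nu|\le|\omega|\le\sqrt{\nu^2+\delta^{-2}}}|\omega|\int_0^{2\pi}\tilde g(\varphi,\omega)e^{ix_0\cdot(\omega\theta+i\nu\theta^\perp)}d\varphi\,d\omega . \tag{13}$$
Take $g=T_\nu f$ and shift the contour in $\varphi$ as in the derivation of (2). The inner integral becomes $\int\tilde f(\lambda\theta)e^{i\lambda x_0\cdot\theta}d\varphi$, with $\lambda^2=\omega^2-\nu^2$. Hence $\langle T_\nu f,W_\nu^\delta\rangle=\Pi_\delta f$, which is the Tretiak–Metz formula.

Next take $g=T_\mu f-T_\nu f$ in (13) and use Lemma 1(c). Together with (9), this gives
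$$|\langle T_\mu f,W^\delta_\nu\rangle-f(x_0)|\le C\big(\delta^{\beta-1}+|\mu-\nu|\big). \tag{14}$$
In particular, the error caused by a wrong attenuation does not grow as $\delta\to0$.

For the first assertion, take $\nu=\hat\mu_{K(\beta,\rho)}$ and $\delta=n^{-1/(2\beta+1)}$. Use the estimator $\frac{4\pi}n\sum Y_iW_\nu^\delta(X_i)$ on the third part of the sample. Given $\nu$, its variance is at most $C\delta^{-3}/n=C\phi_{n,\beta}^2$. Now (14) and Theorem 3(a) give the bound.

For the second assertion, condition on $\mu^*$. By (14) and Lemma 3(a), the hypothesis of Lemma 3(b) holds with $D=|\mu^*-\mu|$, except on an event of probability at most $C/n$. Theorem 3(b) completes the proof. ∎

The last theorem shows that the rates above, the logarithm in $\psi_{n,\beta}$, and condition (11) are all sharp up to constants. Part (b) is the phenomenon of [2, Theorem 4], and we prove it by the argument of Brown and Low [4]. Part (c) uses a mixture over scales, as in Spokoiny's work on adaptive testing [18].

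**Theorem 5.** *There are $\rho_0>0$ and $C_*>0$ with the following properties.*

*(a) Uniformly in $\beta\in[\beta_1,\beta_2]$ and $0<\rho\le\rho_0$,*
$$\mathcal R_n(\mu,H_\rho(\beta))\asymp r_n^2,\qquad\mathcal R_n(f(x_0),H_\rho(\beta))\asymp(\phi_{n,\beta}+r_n)^2 .$$

*(b) Fix $\beta_1\le\beta<\beta'\le\beta_2$. If an estimator of $f(x_0)$ has maximal risk $O(\psi^2_{n,\beta'})$ on $H_{\rho_0}(\beta')$, then its maximal risk on $H_{\rho_0}(\beta)$ is at least $c(\beta,\beta')\psi_{n,\beta}^2$ for all large $n$. The same holds for $f^\circ(x_0)$ when $x_0\ne0$.*

*(c) Let $\mathcal G_n$ be the union of the classes $H_\rho(\beta)$ for which $r_n(\beta,\rho)\le C_*(\log\log n)^{-1/2}$. Then $\mathcal R_n(\mu,\mathcal G_n)\ge c$ and $\mathcal R_n(f(x_0),\mathcal G_n)\ge c$.*

*Proof.* The upper bounds in (a) are Theorems 3 and 4. For the lower bounds we use Le Cam's method [21, Chapter 2] in the following form. Suppose that the target is constant under each of two priors, with values $F_0$ and $F_1$. If the two laws of the data are within $1/2$ in total variation, then the minimax risk is at least $(F_0-F_1)^2/16$.

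**Step 1: a radial background.** Fix a closed interval $J\subset I\setminus\{0\}$ with non-empty interior. Choose $y_0>0$ with $My_0<\pi$ and $|x_0|^2+y_0^2<1$. In (3), take $q'\le0$ non-zero and supported in $(|x_0|^2,|x_0|^2+y_0^2)$. Scale $q$ so that $\|b_\nu\|_{\beta_2}\le L/2$ for all $\nu\in I$. The derivative
$$\partial_\nu b_\nu(x_0)=\frac1\pi\int q'(|x_0|^2+y^2)\,y\sin(\nu y)\,dy$$
does not vanish on $J$. Hence
$$|b_\mu(x_0)-b_\nu(x_0)|\ge c|\mu-\nu|,\qquad\mu,\nu\in J. \tag{15}$$
We shall compare parameters of the form $(\mu,b_\mu+u)$ with $\mu\in J$. Their asymmetry is $A(u)$. After the known quantities $q(s_i^2)$ are subtracted from the data, the regression function is $T_\mu u$.

**Step 2: the first term of $r_n$.** Fix a smooth $w$ supported in $B$ with $A(w)=1$, and require $4\rho_0\|w\|_{\beta_2}\le L$. Compare $(\mu,b_\mu+\rho w)$ with $(\nu,b_\nu+\rho w)$. By Lemma 1(a), the Kullback–Leibler divergence is at most $Cn\rho^2(\mu-\nu)^2$. Take $|\mu-\nu|=c\min(1,1/(\sqrt n\rho))$. By Pinsker's inequality and (15), both risks in (a) are at least $c\min(1,1/(n\rho^2))$.

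**Step 3: the second term of $r_n$.** Fix a closed disc $B'$ in the interior of $B$ that contains neither $0$ nor $x_0$. Fix a smooth radial $\eta$ supported in $\{|x|<1/2\}$ with $\eta(0)=1$. For a large real $K$, put
$$\eta_j(x)=(\Delta\eta)(Kx-j),\quad j\in\mathbb Z^2\cap KB',\qquad u_\zeta=\sum_j\zeta_j\eta_j .$$
There are $N\asymp K^2$ indices. The $\eta_j$ have disjoint supports in $B\setminus\{x_0\}$.

**Lemma 5.** *For $\zeta\in\mathbb R^N$ and $-2\le t\le\beta_2$,*
$$\|u_\zeta\|_t\le CK^{t-1}|\zeta|,\qquad A(u_\zeta)\ge cK^{-3/2}|\zeta| .$$
*Moreover, $|T_\mu\eta_j|+|\partial_\mu T_\mu\eta_j|\le C/K$, and each line meets at most $CK$ of the supports of the $\eta_j$.*

Set
$$K=c_3\rho^{-2/(2\beta+1)},\qquad\tau=C_3\rho\sqrt K . \tag{16}$$
Choose first $C_3$ large, then $c_3$ small, and finally $\rho_0$ so small that $K$ is large. By Lemma 5,
$$b_\mu+\tau u_\zeta\in H_\rho(\beta)\qquad\text{whenever }N/2\le|\zeta|^2\le2N. \tag{17}$$
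Define $U_\mu:\mathbb R^N\to L^2(Z)$ by $U_\mu\zeta=T_\mu u_\zeta$. Lemmas 1(a) and 5 give
$$\|U_\mu\|_{\rm op}\le CK^{-3/2},\qquad\|U_\mu-U_\nu\|_{\rm op}\le C|\mu-\nu|K^{-3/2}. \tag{18}$$

Let $\zeta$ be standard Gaussian, and let $\bar P_\mu$ be the resulting law of the data. Given the design, the shifted responses are centred Gaussian with covariance
$$\Sigma_\mu=\sigma^2\,\mathrm{Id}+\tau^2\big(G_\mu(X_i,X_k)\big)_{i,k},\qquad G_\mu(X,X')=\sum_jT_\mu\eta_j(X)\,T_\mu\eta_j(X').$$
The function $G_\mu-G_\nu$ is the kernel of $U_\mu U_\mu^*-U_\nu U_\nu^*$. This operator has rank at most $2N$ and norm at most $C|\mu-\nu|K^{-3}$. So
$$\|G_\mu-G_\nu\|^2_{L^2(Z\times Z)}\le C(\mu-\nu)^2K^{-4}.$$
On the diagonal, Lemma 5 gives $|G_\mu-G_\nu|\le C|\mu-\nu|/K$.

Put $\Theta=\Sigma_\mu-\Sigma_\nu$. The symmetrized divergence of the two conditional Gaussian laws is
$$\tfrac12\operatorname{tr}(\Sigma_\mu^{-1}\Theta\Sigma_\nu^{-1}\Theta)\le\|\Theta\|_{\rm HS}^2/(2\sigma^4).$$
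Average over the design and write $z=n\rho^2/K$. Since $K\rho^2\le C$,
$$\mathrm{KL}(\bar P_\mu,\bar P_\nu)\le C\tau^4(\mu-\nu)^2\Big(\frac{n^2}{K^4}+\frac n{K^2}\Big)\le C(\mu-\nu)^2(z^2+z).$$

Take $|\mu-\nu|=c/(1+z)$, with $c$ so small that the total variation distance is at most $1/4$. By Chebyshev's inequality, conditioning on the event in (17) changes each law by at most $8/N\le1/8$. Since $u_\zeta(x_0)=0$, both targets are constant under each prior. By (15), both risks are at least
$$\frac{c}{(1+z)^2}\asymp\min\Big\{1,\frac1{n\rho^{(4\beta+4)/(2\beta+1)}}\Big\}^2 .$$

**Step 4: the term $\phi_{n,\beta}$, and part (b).** Fix $\mu$ and put
$$f^{(0)}=2\rho_0w,\qquad f^{(1)}=f^{(0)}+\alpha\delta^{\beta-1}\eta\big((\cdot-x_0)/\delta\big).$$
By scaling, $u=f^{(1)}-f^{(0)}$ satisfies $\|u\|_\beta\le C\alpha$ and $\|u\|_{-1/2}\le C\alpha\delta^{\beta+1/2}$. By (5), $A(u)\le C\|u\|_{-1/2}$. So both functions lie in $H_{\rho_0}(\beta)$ when $\alpha$ and $\delta$ are small, and $f^{(0)}\in H_{\rho_0}(\beta_2)$.

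Since $T_\mu u$ is bounded, the second moment of the likelihood ratio under $f^{(0)}$ is
$$\big(Ee^{(T_\mu u(X))^2/\sigma^2}\big)^n\le\exp(C\alpha^2n\delta^{2\beta+1}).$$
Taking $\delta=n^{-1/(2\beta+1)}$ and $\alpha$ small gives the lower bound $c\phi_{n,\beta}^2$. This finishes (a).

For (b), take $\delta=((\log n)/n)^{1/(2\beta+1)}$. By hypothesis, the risk of the estimator $\hat F$ at $f^{(0)}$ is eventually at most $n^{-\kappa}\psi_{n,\beta}^2$, for some $\kappa=\kappa(\beta,\beta')>0$. By the Cauchy–Schwarz inequality,
$$E_{\mu,f^{(1)}}|\hat F-f^{(0)}(x_0)|\le n^{(C\alpha^2-\kappa)/2}\psi_{n,\beta}=o(\psi_{n,\beta})$$
if $\alpha$ is small. But $u(x_0)=\alpha\psi_{n,\beta}$, so the risk at $f^{(1)}$ is at least $(\alpha-o(1))^2\psi_{n,\beta}^2$. If $x_0\neq0$, then $u^\circ(x_0)=(1+O(\delta))u(x_0)$, and the same argument applies to $f^\circ(x_0)$.

**Step 5: part (c).** Put $z=c_4\sqrt{\log\log n}$, with $c_4$ small. For each $\beta$, determine $\rho,K,\tau$ from (16) and the equation $n\rho^2/K=z$. Then
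$$K\asymp(n/z)^{1/(2\beta+2)},\qquad\tau^2=C_3^2zK^2/n,\qquad r_n\le(zK)^{-1/2}+(c_3z)^{-1}\le C/z .$$
So $H_\rho(\beta)\subset\mathcal G_n$ if $C_*=C/c_4$. As $K$ is continuous in $\beta$, its values include a set $\mathcal D$ of at least $c\log n$ powers of two, all lying in $[n^c,n^{1/4}]$.

Fix $\mu\in J$. Draw $K$ uniformly from $\mathcal D$, and then draw the $\zeta_j$ as independent random signs. By (17), $b_\mu+\tau u_\zeta\in\mathcal G_n$. Let $\chi^2$ be the chi-square divergence of the law of the shifted data from the law with zero regression function. If $d=\tau T_\mu u_\zeta$ and $d'$ is an independent copy, then
$$1+\chi^2=E_{d,d'}\big(E_Xe^{d(X)d'(X)/\sigma^2}\big)^n .$$
By Lemma 5 and (18), $\|d\|_\infty\le C\tau\to0$ and $\|d\|^2\le C\tau^2/K$. Hence
$$n\|d\|_\infty^2\|d'\|^2\le Cz^2K^2K'/n\to0$$
uniformly. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$1+\chi^2\le(1+o(1))\,E\exp\Big(\frac{n\langle d,d'\rangle}{4\pi\sigma^2}\Big).$$

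Given $K$ and $K'$, the exponent is a bilinear form $\zeta^{\mathsf T}\Xi\zeta'$. By (18), $\|\Xi\|_{\rm op}\le Cz(KK')^{-1/2}\to0$. The rank of $\Xi$ is at most $C\min(K,K')^2$. Thus
$$\|\Xi\|_{\rm HS}^2\le Cz^2y,\qquad y=\frac{\min(K,K')}{\max(K,K')} .$$
Since $\cosh t\le e^{t^2/2}$, replacing first $\zeta$ and then $\zeta'$ by standard Gaussian vectors can only increase $Ee^{\zeta^{\mathsf T}\Xi\zeta'}$. This expectation is therefore at most
$$\det(\mathrm{Id}-\Xi^{\mathsf T}\Xi)^{-1/2}\le e^{\|\Xi\|^2_{\rm HS}}\le1+ye^{Cz^2},$$
where the last step uses convexity. The mean of $y$ is at most $3/|\mathcal D|$, and $e^{Cz^2}=(\log n)^{Cc_4^2}$. So $\chi^2\to0$ when $c_4$ is small.

Now take for $\mu$ each of the two endpoints of $J$. Both laws of the data approach the same law in total variation. The values of $\mu$ stay a fixed distance apart, and so do the values $f(x_0)=b_\mu(x_0)$, by (15). This proves (c). ∎

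**Remark 2.** Theorem 5(a) gives three thresholds for the asymmetry.

- Uniformly consistent estimation of $\mu$, or of $f(x_0)$, is possible exactly when $\rho\gg n^{-(2\beta+1)/(4\beta+4)}$.
- In that range, the rate $1/(\sqrt n\rho)$ suggested by Remark 1 is attainable for $\mu$ exactly when $\rho\gtrsim n^{-(2\beta+1)/(4\beta+6)}$.
- The minimax rate for $f(x_0)$ equals the rate for known attenuation exactly when
$$\rho\gtrsim n^{-\min\left\{\frac3{4\beta+2},\ \frac{\beta+2}{4\beta+4}\right\}} .$$
The two exponents cross at $\beta=(1+\sqrt{33})/4$.

## 4. Appendix

Fix a smooth function $\chi$ that is supported in $\{|x|<3/2\}$ and equals one near $B$.

**Proof of Lemma 1.** Put $e_\mu(x)=\exp(-i\omega x\cdot\theta+\mu x\cdot\theta^\perp)$. For $u\in H^{-3/2}$ supported in $B$, let $\Phi_u=|\tilde u|*\langle\cdot\rangle^{-4}$. If $p$ is one of $1$, $x\cdot\theta$, $x\cdot\theta^\perp$, then the Fourier transform of $\chi p\,e^{\mu x\cdot\theta^\perp}$ is bounded by $C\langle\xi\rangle^{-4}$. Hence
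$$|\langle u,pe_\mu\rangle|\le C\Phi_u(\omega\theta). \tag{19}$$

Let $t\in\{\frac12,\frac32\}$. Since $\langle\cdot\rangle^{t-4}\in L^1(\mathbb R^2)$, the inequalities of Peetre and Young give $\|\langle\cdot\rangle^{-t}\Phi_u\|_{L^2}\le C\|u\|_{-t}$. By the Cauchy–Schwarz inequality, $\Phi_u\le C\|u\|_{-t}$ on $\{|\xi|\le1\}$. Therefore
$$\iint\langle\omega\rangle^{1-2t}\Phi_u(\omega\theta)^2d\omega\,d\varphi=2\int\frac{\langle\xi\rangle^{1-2t}}{|\xi|}\Phi_u(\xi)^2d\xi\le C\|u\|_{-t}^2 . \tag{20}$$

For $g=T_\mu f$ we have $\tilde g=\langle f,e_\mu\rangle$ and $\partial_\mu\tilde g=\langle f,(x\cdot\theta^\perp)e_\mu\rangle$. Part (a) follows from (19), from (20) with $t=\frac12$, and from integration in $\mu$. Part (c) follows in the same way, because
$$\iint|\omega|\Phi_f(\omega\theta)\,d\omega\,d\varphi=2\|\Phi_f\|_{L^1}\le C\|\tilde f\|_{L^1}.$$

For (b), note that $\Omega e_\mu=(i\omega\,x\cdot\theta^\perp+\mu\,x\cdot\theta)e_\mu$. Thus
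$$i\omega\,\partial_\mu\tilde g=-\langle\Omega f,e_\mu\rangle-\mu\langle f,(x\cdot\theta)e_\mu\rangle .$$
Together with (19), this gives $\langle\omega\rangle|\partial_\mu\tilde g|\le C(\Phi_f+\Phi_{\Omega f})(\omega\theta)$. By (20) with $t=\frac32$,
$$\|\partial_\mu T_\mu f\|\le C\big(\|f\|_{-3/2}+A(f)\big).$$
Apply this to $f^\circ$, use $\|f^\circ\|_{-3/2}\le A(f)$, and integrate in $\mu$. ∎

**Proof of Lemma 2.** Call the right side $\mathcal N(u)^2$. Polar coordinates give $\mathcal N(u)\le C\|u\|_{-t}$. For the converse, write
$$u_l(\lambda)=\langle u,\chi e_{l,\lambda}\rangle,\qquad e_{l,\lambda}(x)=\frac1{2\pi}\int_0^{2\pi}e^{-i\lambda x\cdot\theta-il\varphi}d\varphi .$$
Shift $\varphi$ to $\varphi-i\operatorname{sgn}l$. On $\{|x|\le3/2\}$, the function $e_{l,\lambda}$ and its derivatives up to order two are then bounded by
$$C\langle\lambda\rangle^2e^{\frac32\lambda\sinh1-|l|}\le Ce^{2\lambda-|l|}.$$
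So if $|l|>4\lambda$ or $\lambda<2M$, then $|u_l(\lambda)|\le C\|u\|_{-2}\,e^{-\lambda-|l|/4}$. It follows that
$$\|u\|_{-t}\le C\mathcal N(u)+C\|u\|_{-2}. \tag{21}$$

Suppose that the lemma fails. Then there are $u^{(k)}$ supported in $B$ with $\|u^{(k)}\|_{-t}=1$ and $\mathcal N(u^{(k)})\to0$. By Rellich's theorem, a subsequence is Cauchy in $H^{-2}$. By (21), it is Cauchy in $H^{-t}$. Its limit $u$ is supported in $B$ and satisfies $\|u\|_{-t}=1$ and $\mathcal N(u)=0$. Each $u_l$ is then an entire function that vanishes on a half-line. So $u=0$, a contradiction. ∎

**Proof of Lemma 3.** (a) We may assume $\|W\|=1$. Let $\bar W=W\mathbf 1\{|W|\le1/\gamma_n\}$. The bias is at most
$$C\int|W-\bar W|\le C\gamma_n\int W^2=C\gamma_n.$$
For integers $p\ge2$ we have $E|Y\bar W(X)|^p\le p!\,C^p\gamma_n^{2-p}$. By Bernstein's inequality, $\hat\ell(W)$ differs from its mean by more than $C(\sqrt{u/n}+u/(n\gamma_n))$ with probability at most $2e^{-u}$. Take $u=4\log n$.

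(b) Let $\delta_*$ be the largest $\delta\in\Delta_n$ with $v(\delta)\ge\delta^{\beta-1}+D$. For large $n$ it exists and is less than one. For $\delta'\le\delta_*$ we have $|F_{\delta'}-F|\le2C_1v(\delta')$. Hence $\bar\delta\ge\delta_*$ and $|F_{\bar\delta}-F|\le6C_1v(\delta_*)$.

At $\delta=2\delta_*$ we have $v(\delta)<2\max(\delta^{\beta-1},D)$. Therefore
$$2^{-3/2}v(\delta_*)=v(\delta)\le2D+2\min\big(v(\delta),\delta^{\beta-1}\big)\le2D+2\psi_{n,\beta}.$$
This proves (b). ∎

**Proof of Lemma 4.** The weight $m$ is bounded, and $\Gamma_K$ has measure at most $CK^2$. So $\|k\|_\infty\le CK^2$. By Plancherel's theorem on $S^1\times\mathbb R$, we have $\|k\|_{L^2}\le CK$, and convolution with $k$ has norm at most $C$ on $L^2$. For $g=T_\mu f$,
$$k*g=2\pi\operatorname{Re}\int_{\Gamma_K}m\,g_l(\omega)e^{i(l\varphi+\omega s)}.$$
Hence $\|k*g\|_{L^2}^2\le CS_K$ and $\|k*g\|_\infty^2\le CK^2S_K$.

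Write $V=(X,Y)$ and $\mathsf h(V,V')=4YY'k(X-X')$. Then
$$E\mathsf h=Q(m),\qquad\mathsf h_1(V):=E[\mathsf h\mid V]=\pi^{-1}Y\,(k*g)(X).$$
Put $\mathsf h_2(V,V')=\mathsf h(V,V')-\mathsf h_1(V)-\mathsf h_1(V')+Q(m)$. Hoeffding's decomposition is
$$R_1=\frac2n\sum_i\big(\mathsf h_1(V_i)-Q(m)\big),\qquad R_2=\frac1{n(n-1)}\sum_{i\ne j}\mathsf h_2(V_i,V_j).$$
Since $E[Y^4\mid X]\le C$, we have
$$E\mathsf h_1^2\le CS_K,\qquad E\mathsf h_1^4\le CK^2S_K^2,\qquad E\mathsf h_2^2\le E\mathsf h^2\le CK^2.$$
This gives the two variance bounds. It also gives $ER_1^4\le CS_K^2(n^{-2}+K^2n^{-3})$, which is at most $CS_K^2/n^2$ when $K\le\sqrt n$.

For the tail bound we use the following inequality [8]. Let $\mathsf h_2$ be a bounded symmetric kernel with $E\mathsf h_2(v,V)=0$ for all $v$. Then, for $u>0$, with probability at least $1-Ce^{-u}$,
$$\Big|\sum_{i\ne j}\mathsf h_2(V_i,V_j)\Big|\le C\Big(n(E\mathsf h_2^2)^{\frac12}u^{\frac12}+n\|\mathsf h_2\|_{\rm op}\,u+\big(n\sup_vE\mathsf h_2(v,V)^2\big)^{\frac12}u^{\frac32}+\|\mathsf h_2\|_\infty u^2\Big).$$
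Here $C$ is universal, and $\|\cdot\|_{\rm op}$ is the operator norm on $L^2$ of the law of $V$.

Replace each $\epsilon_i$ by $\epsilon_i\mathbf 1\{|\epsilon_i|\le\sigma\sqrt{8\log n}\}$. This changes the sample with probability at most $2n^{-3}$. The new noise is still centred, so the formulas for $\mathsf h_1$ and $\mathsf h_2$ are unchanged. Now both $\|\mathsf h_2\|_\infty$ and $\sup_vE\mathsf h_2(v,V)^2$ are at most $CK^2\log n$.

The map $a\mapsto E[Ya(V)\mid X]$ and convolution with $k$ are bounded on $L^2$, and centring is an orthogonal projection. So $\|\mathsf h_2\|_{\rm op}\le C$. The right side of the inequality is therefore at most
$$C\big(nKu^{1/2}+nu+K\sqrt{n\log n}\,u^{3/2}+K^2u^2\log n\big).$$
For $K\le\sqrt n$ and $u=c\min(z^2,zK,n^{1/5})$, this is at most $zK(n-1)$. The tail bound follows. ∎

**Proof of Lemma 5.** For integers $t\ge0$, the bound on $\|u_\zeta\|_t$ follows from scaling and the disjointness of the supports. For $t=-2$, it follows from
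$$u_\zeta=K^{-2}\Delta\sum_j\zeta_j\eta(K\cdot-j).$$
Interpolation gives the remaining values of $t$.

Since $\Delta\eta$ is radial, $\Omega\eta_j(x)=(j^\perp\cdot\nabla\Delta\eta)(Kx-j)$, where $j^\perp=(-j_2,j_1)$. Also $|j|\asymp K$, because $0\notin B'$. Hence
$$\|\Omega u_\zeta\|_0\ge c|\zeta|,\qquad\|\Omega u_\zeta\|_1\le CK|\zeta|.$$
Hölder's inequality gives $\|\cdot\|_0\le\|\cdot\|_{-3/2}^{2/5}\|\cdot\|_1^{3/5}$, and so $A(u_\zeta)\ge cK^{-3/2}|\zeta|$.

The last two assertions hold because the $\eta_j$ are uniformly bounded and are supported in distinct cells of a square grid of mesh $1/K$. ∎
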